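\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}

\title{Diminution Revisited: A Counterexample to the Loop Criterion and a Short Proof of a Corrected Version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of constants is an \emph{admissible diminution} of a logic program if every answer set obtained by grounding over these constants is contained in an answer set of the full grounding. The main theorem of Yang, Zhu, Wu and Ji (2025) asserts that three conditions on models and elementary loops imply admissibility. We show that it is false as stated, even for a stratified normal program with six rules. We then give a short proof of a corrected theorem for finite, function-free disjunctive programs. The correction adds one hypothesis, equivalent to a step that the original proof takes without justification, and drops the third original condition. The proof needs no case analysis and cites no theorem on loop formulas. The same argument yields a necessary and sufficient condition for admissibility. It also proves the original statement unchanged on a syntactic class that includes all nondisjunctive programs with negation only in constraints.
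\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP), the variables of a program are usually instantiated before the search begins, and this step can exhaust the available time or memory. \citet{yang25} propose instantiating over a subset $\mathcal D$ of the constants, called a \emph{diminution}. It is \emph{admissible} if each answer set $I$ of the smaller ground program extends to an answer set of the full one.

Their theory culminates in a loop criterion for admissibility: Theorem~7 of their paper, from which the variant in Theorem~6 is derived. The criterion asks for a model $M\supseteq I$ of the full grounding that satisfies the loop formulas of the elementary loops among the new atoms $M\setminus I$. It also restricts the loops that full grounding may create. The proof invokes the theorem of \citet{gs05} and distinguishes four positions of a loop relative to $I$ and $M$.

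\emph{The criterion is false, so it has no proof at its stated strength.} Suppose that an atom of $I$ was derived by the rule
\begin{verbatim}
a :- not c(2).
\end{verbatim}
If full grounding derives \texttt{c(2)}, this derivation is lost, and none of the conditions detects the loss. Theorem~\ref{thm:false} turns this observation into a counterexample. We then prove the following for finite, function-free disjunctive programs.
\begin{enumerate}
\item The criterion becomes true if $I$ remains an answer set after the rules with a new atom in their head or negative body are deleted. The restriction on loops is then unnecessary (Theorem~\ref{thm:main}). The added hypothesis is exactly what the second case of the original proof assumes (Proposition~\ref{prop:gap}).
\item A weaker added hypothesis makes the criterion necessary and sufficient (Theorem~\ref{thm:exact}). This covers every instance in which the original conclusion is true.
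\item Under a syntactic condition on the two groundings, the original statement holds as it stands (Corollary~\ref{cor:class}).
\end{enumerate}
The simplification comes from one observation. An undisturbed rule that supports the old part $L\cap I$ of a loop $L$ supports all of $L$. Loops inside $I$ and loops that mix old and new atoms can therefore be treated together.

We discuss earlier work next, and then fix notation and prove the one lemma we need. After that we state the criterion, refute it and correct it. The other results of \citet{yang25}, such as those on complexity and domain predicates, are not treated here.

\section{Related Works}

Loop formulas are due to \citet{lz04}, and their disjunctive form to \citet{ll03}. Elementary loops were introduced by \citet{gs05}, and were reformulated and extended to disjunctive programs by \citet{gll11}. Our tool is the description of answer sets by \emph{unfounded sets} \citep{sz90,lrs97}, together with the fact that minimal unfounded sets are elementary loops \citep{gll11}. Lemma~\ref{lem:unf} consists of these two known facts. We reprove it so that the whole argument rests on the definitions alone.

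Answer sets of a program and of its parts are also related by \emph{splitting} \citep{lt94,ji15} and by the \emph{module theorem} \citep{jotw09}, which forbids positive cycles between modules. Theorem~\ref{thm:main} allows such cycles. Its special case $M=I$ is the familiar fact that an answer set of a subprogram is an answer set of any larger program that it satisfies \citep[see][Proposition~1]{lw16}.

The closest work is a retitled revision of the source paper \citep{yangrev}, which treats normal programs with constraints and no longer states the criterion in its theory sections. Its Theorem~9 instead requires the loop formulas of \emph{all} loops inside $M$, described by non-ground patterns, and is deduced from the Lin--Zhao theorem. We keep the original aim of checking only loops of new atoms. The blocked rule in our counterexample is modeled on the example in Proposition~3 of \citet{yang25}, where it serves a different purpose. Theorem numbers attributed to \citet{yang25} always refer to the August 2025 version.

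\section{Preliminaries}

\subsection{Basic Definitions}

A \emph{program} $P$ is a finite set of function-free rules
\[
a_1\lor\dots\lor a_k\gets a_{k+1},\dots,a_m,\mathit{not}~a_{m+1},\dots,\mathit{not}~a_n .
\]
The three groups of atoms in a rule $r$ form the sets $\head(r)$, $\body^+(r)$ and $\body^-(r)$. The rule is \emph{normal} if $k=1$ and is a \emph{constraint} if $k=0$. Let $HU(P)$ be the Herbrand universe of $P$. For $\mathcal D\subseteq HU(P)$, the program $P|_{\mathcal D}$ arises by substituting constants of $\mathcal D$ for variables in all possible ways; rules without variables are kept. We write
\[
G=P|_{HU(P)},\qquad G_{\mathcal D}=P|_{\mathcal D}\subseteq G .
\]
All sets of atoms below consist of atoms occurring in $G$, and $Q$ denotes a ground program over these atoms.

A set $M$ \emph{violates} a ground rule $r$ if $\body^+(r)\subseteq M$ and $M$ is disjoint from both $\body^-(r)$ and $\head(r)$. It is a \emph{model} of $Q$ if it violates no rule of $Q$. The \emph{reduct} $Q^M$ consists of the rules $\head(r)\gets\body^+(r)$ for those $r\in Q$ with $\body^-(r)\cap M=\emptyset$. The set $M$ is an \emph{answer set} of $Q$, written $M\in AS(Q)$, if it is a minimal model of $Q^M$. Note that $M$ is a model of $Q$ iff it is a model of $Q^M$.

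\subsection{Loops and Elementary Loops}

The positive dependency graph of $Q$ has an edge from each head atom of a rule to each of its positive body atoms. A \emph{loop} is a nonempty set of atoms inducing a strongly connected subgraph; singletons count as loops. Following \citet{gll11}, a nonempty set $L$ is an \emph{elementary loop} of $Q$ if for every nonempty $K\subsetneq L$ some $r\in Q$ satisfies
\begin{equation}\label{eq:elem}
\emptyset\ne\head(r)\cap L\subseteq K,\qquad
\emptyset\ne\body^+(r)\cap L\subseteq L\setminus K .
\end{equation}
Such a rule gives an edge from $K$ to $L\setminus K$, so elementary loops are loops. An elementary loop of a subset of $Q$ is clearly one of $Q$.\footnote{In recalling the definition of \citet{gs05}, \citet{yang25} print $=\emptyset$ where that definition has $\ne\emptyset$. We use the standard notion. Our counterexample also works with the printed one.}

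Let $R^-(L,Q)$ be the set of rules of $Q$ whose head meets $L$ and whose positive body does not. Reading $\body(r)$ as the conjunction of the body literals, the \emph{loop formula} $LF(L,Q)$ is
\[
\bigwedge_{a\in L}a\ \supset
\bigvee_{r\in R^-(L,Q)}\Bigl(\body(r)\land\bigwedge_{a\in\head(r)\setminus L}\neg a\Bigr).
\]
For normal rules the last conjunction is empty, and this is the formula used by \citet{yang25}.

For $L\subseteq M$, we say that $r$ \emph{supports $L$ in $M$} if
\begin{equation}\label{eq:supp}
\body^+(r)\subseteq M\setminus L,\qquad
\body^-(r)\cap M=\emptyset,\qquad
\emptyset\ne\head(r)\cap M\subseteq L .
\end{equation}
A nonempty $L\subseteq M$ is \emph{unfounded} for $Q$ in $M$ if no rule of $Q$ supports it in $M$. Equivalently, $M$ falsifies $LF(L,Q)$.

\begin{lemma}[\citealp{lrs97,gll11}]\label{lem:unf}
Let $M$ be a model of $Q$.
\begin{enumerate}
\item[(a)] A nonempty $L\subseteq M$ is unfounded iff $M\setminus L$ is a model of $Q^M$. Hence $M\in AS(Q)$ iff $M$ has no unfounded subset.
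\item[(b)] Every unfounded set contains an unfounded elementary loop of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A rule $r$ contributes to $Q^M$ a rule violated by $M\setminus L$ iff $\body^-(r)\cap M=\emptyset$, $\body^+(r)\subseteq M\setminus L$ and $\head(r)\cap M\subseteq L$. As $M$ does not violate $r$, these conditions force $\head(r)\cap M\neq\emptyset$. So they are equivalent to~\eqref{eq:supp}.

(b) Take a minimal unfounded subset $L$ of the given set, and let $\emptyset\ne K\subsetneq L$. Some $r\in Q$ supports $K$ but not $L$. Only the first condition of~\eqref{eq:supp} can fail in passing from $K$ to $L$. So $\body^+(r)$ meets $L$ while avoiding $K$. Together with $\emptyset\ne\head(r)\cap M\subseteq K$, this gives~\eqref{eq:elem}.
\end{proof}

\section{Definitions and Properties of the Loop Criterion}

\subsection{Definitions of the Loop Criterion}

\begin{definition}[Admissible Diminution]
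A set $\mathcal D\subseteq HU(P)$ is \emph{admissible} if every answer set of $G_{\mathcal D}$ is a subset of some answer set of $G$.
\end{definition}

\begin{definition}[Candidate Extension]
A \emph{candidate extension} of $I\in AS(G_{\mathcal D})$ is a set $M\supseteq I$ such that
\begin{enumerate}
\item[(C1)] $M$ is a model of $G$;
\item[(C2)] $M$ satisfies $LF(L,G)$ for every elementary loop $L\subseteq M\setminus I$ of $G$.
\end{enumerate}
\end{definition}

These are the first two conditions in Definition~7 of \citet{yang25}. There $M$ is written $I\cup I'$, and loops inside $I'$ are checked. Taking $I'=M\setminus I$ can only make that requirement easier to meet, so nothing is lost.

\begin{definition}[Elementary-Loop-Admissible Diminution]
A set $\mathcal D$ is \emph{elementary-loop-admissible} if every $I\in AS(G_{\mathcal D})$ has a candidate extension and
\begin{enumerate}
\item[(C3)] every elementary loop of $G$ that contains an elementary loop $L'$ of $G_{\mathcal D}$ with $R^-(L',G_{\mathcal D})\ne\emptyset$ is itself an elementary loop of $G_{\mathcal D}$.
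\end{enumerate}
It is \emph{loop-admissible} if the same holds with ``loop'' for ``elementary loop'' in (C2) and (C3).
\end{definition}

The containment in (C3) is omitted in Definition~7 of \citet{yang25}, but appears in their Definition~6 and in their proof. Nothing we prove in the theorems below depends on which reading is chosen. Their Theorems~7 and~6 claim that each of the two properties implies admissibility.

\begin{example}[A Blocked Derivation]\label{ex:counter}
Let $\mathcal D=\{1\}$, and let $P_1$ be the following safe, stratified, normal program.
\begin{verbatim}
d(1).  d(2).  c(X) :- d(X).
a :- not c(2).
a :- b.
b :- a, c(2).
\end{verbatim}
The only rule of $G$ missing from $G_{\mathcal D}$ is $c(2)\gets d(2)$.
\end{example}

\subsection{Properties of the Loop Criterion}

\begin{theorem}\label{thm:false}
For $P_1$, the set $\mathcal D=\{1\}$ is both loop-admissible and elementary-loop-admissible, but it is not admissible.
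\end{theorem}

\begin{proof}
No rule of $G_{\mathcal D}$ has head $c(2)$, so its only answer set is
\[
I=\{d(1),d(2),c(1),a\}.
\]
Every model of $G$ contains $c(2)$, so the reduct with respect to it omits $a\gets\mathit{not}~c(2)$. The least model of this reduct is $\{d(1),d(2),c(1),c(2)\}$, which is therefore the only answer set of $G$. It lacks $a$, so $\mathcal D$ is not admissible.

The same six atoms occur in $G$ and $G_{\mathcal D}$. The loops of both programs are the six singletons and $\{a,b\}$, and the rules with head $a$ or $b$ are the same in both. Thus $G$ has no new loop and no new elementary loop, and both versions of (C3) hold.

The set $M=I\cup\{c(2),b\}$ contains all six atoms and is a model of $G$. The loops inside $M\setminus I$ are $\{c(2)\}$ and $\{b\}$. They are supported in $M$ by $c(2)\gets d(2)$ and by $b\gets a,c(2)$. So (C1) and both versions of (C2) hold.
\end{proof}

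The example exposes two gaps in the original proof. Its Case~2 assumes that a rule supporting a loop in $I$ still supports it in $M$, which fails for $a\gets\mathit{not}~c(2)$. Its Case~4 uses (C3) to exclude loops that meet both $I$ and $M\setminus I$, but $\{a,b\}$ is such a loop. Requiring the loop formulas of the loops inside $I$ as well would not help, since $M$ satisfies every loop formula except that of $\{a,b\}$.

We now repair the first gap. The second then disappears.

\begin{definition}[Preserving Extension]
Let $I\in AS(G_{\mathcal D})$ and $M\supseteq I$. A rule $r\in G_{\mathcal D}$ is \emph{undisturbed} if no atom of $M\setminus I$ lies in $\head(r)\cup\body^-(r)$. We say that $M$ \emph{preserves} $I$ if $I$ is an answer set of the set of undisturbed rules.
\end{definition}

This condition involves only the small program $G_{\mathcal D}$ and the two sets $I$ and $M$.

\begin{theorem}[Corrected Criterion]\label{thm:main}
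If a candidate extension $M$ of $I\in AS(G_{\mathcal D})$ preserves $I$, then $M\in AS(G)$. Hence $\mathcal D$ is admissible whenever every answer set of $G_{\mathcal D}$ has a candidate extension that preserves it.
\end{theorem}

\begin{proof}
Suppose $M\notin AS(G)$. By (C1) and Lemma~\ref{lem:unf}, some elementary loop $L$ of $G$ is unfounded for $G$ in $M$. By (C2), the set $K=L\cap I$ is nonempty. Since $M$ preserves $I$, Lemma~\ref{lem:unf}(a) gives an undisturbed rule $r$ that supports $K$ in $I$. Then
\begin{gather*}
\body^+(r)\subseteq I\setminus K\subseteq M\setminus L,\qquad
\body^-(r)\cap M=\body^-(r)\cap I=\emptyset,\\
\emptyset\ne\head(r)\cap I=\head(r)\cap M\subseteq K\subseteq L .
\end{gather*}
So $r$ supports $L$ in $M$, a contradiction.
\end{proof}

Elementary loops are loops, so this also corrects the loop-admissible version. The next statement shows that we have added only what Case~2 of the original proof already takes for granted.

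\begin{proposition}\label{prop:gap}
Let $I\in AS(G_{\mathcal D})$ and $M\supseteq I$. Then $M$ preserves $I$ iff for every elementary loop $L\subseteq I$ of $G$, some rule of $G_{\mathcal D}$ supports $L$ both in $I$ and in $M$.
\end{proposition}

\begin{proof}
Let $Q$ be the set of undisturbed rules. As $Q\subseteq G_{\mathcal D}$, the set $I$ is a model of $Q$. By~\eqref{eq:supp}, a rule of $G_{\mathcal D}$ that supports $L\subseteq I$ in $I$ also supports it in $M$ iff it belongs to $Q$. If $I\in AS(Q)$, Lemma~\ref{lem:unf}(a) provides such a rule for every nonempty $L\subseteq I$. If $I\notin AS(Q)$, Lemma~\ref{lem:unf} provides an elementary loop $L\subseteq I$ of $Q$, and hence of $G$, that has no such rule.
\end{proof}

Dropping (C3) makes a difference even for very simple recursive programs.

\begin{example}[Reachability]
Let $\mathcal D=\{1\}$, and let $P_2$ be
\begin{verbatim}
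e(1,2).  e(2,1).  reach(1).
reach(Y) :- reach(X), e(X,Y).
\end{verbatim}
The only answer set $I$ of $G_{\mathcal D}$ consists of the three facts. The set $I\cup\{\mathit{reach}(2)\}$ is a candidate extension that disturbs no rule, so Theorem~\ref{thm:main} applies. Yet (C3) fails: the elementary loop $\{\mathit{reach}(1),\mathit{reach}(2)\}$ is new, and it contains the loop $\{\mathit{reach}(1)\}$, which is supported by a fact.
\end{example}

Preservation is sufficient but not necessary, because $G$ may derive an atom of $I$ in a new way after its old derivation is blocked. Allowing for this gives an exact criterion.

\begin{theorem}[Exact Criterion]\label{thm:exact}
Let $I\in AS(G_{\mathcal D})$ and $M\supseteq I$. Then $M\in AS(G)$ iff $M$ is a candidate extension of $I$ and
\begin{enumerate}
\item[(C4)] every model $J\subseteq M$ of $G^M$ contains $I$.
\end{enumerate}
Hence $\mathcal D$ is admissible iff every answer set of $G_{\mathcal D}$ has a candidate extension satisfying \textup{(C4)}.
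\end{theorem}

\begin{proof}
An answer set $M$ satisfies (C1), satisfies (C2) by Lemma~\ref{lem:unf}(a), and satisfies (C4) by minimality. Conversely, suppose that a candidate extension $M$ satisfies (C4) but is not an answer set. By Lemma~\ref{lem:unf}, there is an unfounded elementary loop $L$, and $M\setminus L$ is a model of $G^M$. Then (C4) gives $L\subseteq M\setminus I$, contradicting (C2).
\end{proof}

Thus any hypothesis that makes a candidate extension an answer set, as the original proof intends, must imply (C4). For a candidate extension in a nondisjunctive program, (C4) says that $I$ lies in the least model of $G^M$.

Finally, we identify programs for which no hypothesis on $M$ needs to be added. Informally, the omitted rules must not feed into a disjunctive head, or into a negation outside a constraint.

\begin{corollary}\label{cor:class}
Suppose that there is a set $U$ of atoms such that
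\begin{enumerate}
\item[(i)] every $r\in G_{\mathcal D}$ other than a constraint has $\body^-(r)\subseteq U$, and also $\head(r)\subseteq U$ if $|\head(r)|\ge2$;
\item[(ii)] every $r\in G$ whose head meets $U$ belongs to $G_{\mathcal D}$ and has $\body^+(r)\subseteq U$.
\end{enumerate}
Then every candidate extension is an answer set of $G$. In particular, for such $P$ and $\mathcal D$, Theorems~6 and~7 of \citet{yang25} hold as stated, even without \textup{(C3)}.
\end{corollary}

\begin{proof}
Let $M$ be a candidate extension of $I\in AS(G_{\mathcal D})$, and put $K=(M\setminus I)\cap U$. Suppose that $r\in G$ supports $K$ in $M$. By (ii), $r\in G_{\mathcal D}$ and $\body^+(r)\subseteq(M\setminus K)\cap U\subseteq I$. By~\eqref{eq:supp}, both $\body^-(r)$ and $\head(r)$ avoid $I$. So $I$ violates $r$, which is impossible. Thus a nonempty $K$ would be unfounded, and Lemma~\ref{lem:unf}(b) would contradict (C2). Hence $M\setminus I$ avoids $U$.

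By Lemma~\ref{lem:unf}(a), each nonempty subset of $I$ is supported in $I$ by some $r\in G_{\mathcal D}$. By (i), the negative body of $r$ lies in $U$, and its head either lies in $U$ or is a single atom of $I$. So $r$ is undisturbed. By Lemma~\ref{lem:unf}(a) again, $M$ preserves $I$, and Theorem~\ref{thm:main} applies.
\end{proof}

The choice $U=\emptyset$ covers all nondisjunctive programs with negation only in constraints. Taking for $U$ the atoms of $G_{\mathcal D}$ covers the splitting situation, in which no omitted rule has a head atom that occurs in $G_{\mathcal D}$.

\section{Conclusion}

The loop criterion for admissible diminutions fails as originally stated, because new atoms can block the derivations of old ones. For finite, function-free disjunctive programs, it becomes true once the extension is required to preserve the old answer set. The condition on newly created loops can then be dropped, and the proof reduces to finding one supporting rule for the old part of an unfounded loop. Replacing preservation by (C4) characterizes admissibility exactly.

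\end{document}
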